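# Tight Bounds for Incremental Medians with Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the incremental medians problem, facilities in a finite metric space are opened one at a time, and for every $k$ the first $k$ of them are compared with the best $k$. We study the version in which each customer has its own *loss*, an arbitrary nondecreasing function of its distance to the nearest facility. No finite competitive ratio is possible here, but a constant slack in the distances removes the penalty entirely. We give a deterministic polynomial-time algorithm whose first $k$ facilities, evaluated with distances divided by 9, have total loss at most that of the optimal $k$ facilities at their true distances, for all $k$ at once. The constant 9 is optimal for this class of losses. With any smaller constant, there are instances with customer-specific threshold losses on which even randomized orderings lose an arbitrarily large factor.

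For ordinary medians we obtain a deterministic polynomial-time ratio of 9. Earlier work gives 16, or about 13.3 in combination with a recently announced $k$-median algorithm. Our upper bound also holds when customers require several facilities, for all $k$ large enough to meet these requirements. When each customer needs one facility, can host one, and has a threshold loss with a common radius, we show that the optimal constant is 2.

## 1 Introduction

An instance of the *$k$-median problem* is a finite metric space that contains a set $\mathcal C$ of customers and a set $\mathcal F$ of $n$ facilities. Each customer pays its distance to the nearest open facility, and we wish to open $k$ facilities that minimize the total payment. The problem is hard to approximate within a factor below $1+2/e$ [12]. A $(2+\epsilon)$-approximation was given in [8], and a recent preprint [15] announces the ratio $1+2/e+\epsilon$.

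In the *incremental* problem of Mettu and Plaxton [14], a single chain $F_1\subseteq F_2\subseteq\dots\subseteq F_n$, with $|F_k|\le k$, must serve all values of $k$. Its competitive ratio is the worst ratio between the cost of $F_k$ and the optimum for $k$ facilities. Mettu and Plaxton achieved a ratio of about 30 in polynomial time, and Lin *et al.* [13] reduced it to 16. Without limits on the running time, the ratio 8 is achievable, or $2e$ with randomization [7, 13]. Chrobak and Hurand [6] placed the best deterministic ratio between $2.01$ and $2+4\sqrt2\approx7.656$.

These existence proofs become efficient if optimal medians are replaced by approximate ones, but the two ratios then multiply. Even the factor $1+2/e$ gives only about $13.3$, or $9.44$ with randomization.

Chrobak and Hurand point out that the mere existence of good chains is surprising. They also ask how much of the difficulty of computing them is due to non-existence. We address both issues in a more general setting.

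All the constructions above rely on the customers' payments satisfying a triangle inequality, possibly a relaxed one. Many location objectives have no such property. A customer may care only whether it is reached within a deadline, or it may tolerate short trips and pay steeply for long ones, and customers may differ in these respects. We therefore give each customer $x$ an arbitrary nondecreasing loss function $g_x$.

An example with seven points (see Section 5) shows that the competitive ratio is then unbounded. As is usual for covering objectives, we allow a *dilation* $c\ge1$: the algorithm is charged $g_x(s/c)$ for serving $x$ at distance $s$, while the optimum is charged $g_x(s)$. For the linear loss, dilation and competitive ratio are interchangeable.

**Our results.** We show that there is a sharp threshold at $c=9$.

- With dilation 9, every instance has a chain of competitive ratio **1**, and such a chain can be computed deterministically in polynomial time (Theorem 6).
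- With any dilation below 9, **no finite ratio** can be guaranteed, even with randomization and unlimited time, and even on tree metrics (Theorem 2).

Thus, for arbitrary losses, efficient computation requires no more dilation than existence does.

For ordinary medians, Theorem 6 gives a deterministic polynomial-time ratio of 9, which is below even the randomized polynomial-time bound above. For $p$-th powers of distances the ratio is $9^p$. The theorem also covers *fault-tolerant* instances, where customer $x$ pays for its $t_x$ nearest facilities, provided that $k\ge\max_x t_x$. For that problem, with the linear loss and a single $k$, Hajiaghayi *et al.* [10] gave a 93-approximation.

Our lower bound uses threshold losses whose radii depend on the customer. It does not apply to the linear loss, and we do not improve the existential bound $7.656$ for that loss.

Finally, we consider threshold losses with one common radius, where each customer needs one facility and is itself a possible facility. In this case the sharp threshold is at dilation 2 (Theorem 8).

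**Related work and methods.** For a common radius, the greedy algorithm of Charikar *et al.* [4] for $k$-center with outliers produces a chain with dilation 3. Chakrabarty *et al.* [3] obtain dilation 2 for a single $k$. For customer-specific radii and a single $k$, Bajpai *et al.* [1] obtain dilation 9, a bound that is also implicit in [11] and was later improved in [5]. The algorithms in [1, 3] cluster the customers according to a linear programming solution for the given $k$, so their outputs for different $k$ need not be nested.

Our main step is a decomposition of the objective that does not depend on $k$. We write the cost as a weighted sum of covering constraints, as in [9]. We then repeatedly subtract from the weights an optimal fractional packing of the remaining constraints, in a manner reminiscent of the local ratio technique [2]. This yields a nested sequence of covering problems, and it suffices that each new facility makes one unit of progress in all of them.

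The idea of building the chain forward, with progress on all future levels, comes from the incremental spanners of Chrobak and Hurand [6]. We find each facility by a walk through shrinking balls, a device used by Mettu and Plaxton [14]. The length of the walk is bounded by a geometric sum, as in [1].

## 2 Preliminaries

We write $d(x,y)$ for the distance between $x$ and $y$, and $s^+=\max\{s,0\}$. Each customer $x$ has a nondecreasing loss $g_x:[0,\infty)\to[0,\infty)$ and a requirement $t_x\in\{1,\dots,n\}$. Let $t_{\max}=\max_x t_x$. In the basic problem all requirements equal 1.

Let $d_i(x,F)$ be the distance from $x$ to its $i$-th nearest facility in $F$. For $c\ge1$ and $|F|\ge t_{\max}$, define
$$
\mathit{cost}_c(F)=\sum_{x\in\mathcal C}\sum_{i=1}^{t_x} g_x\big(d_i(x,F)/c\big),
\qquad
\mathit{opt}_k=\min_{|S|=k}\mathit{cost}_1(S).
$$

An *incremental sequence* is an ordering $y_1,\dots,y_n$ of $\mathcal F$, with prefixes $F_k=\{y_1,\dots,y_k\}$ and $F_0=\emptyset$. Any chain can be completed to such a sequence without increasing its costs. The sequence is *$(c,R)$-competitive* if
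$$\mathit{cost}_c(F_k)\le R\cdot \mathit{opt}_k\qquad\text{for all } k=t_{\max},\dots,n.$$
For a random sequence, the left-hand side is replaced by its expectation. In statements about running time, the distances and the values $g_x(d(x,f))$ are given as rational numbers.

**Balls.** A *ball* $B$ has a center $x_B\in\mathcal C$ and a radius $r_B\ge0$, and it contains the facilities within distance $r_B$ of $x_B$. It also has a weight $w_B>0$ and an integer demand $t_B$ with $1\le t_B\le|B|$. Two balls *intersect* if they contain a common facility. Balls with different centers or radii count as different objects, even if they contain the same facilities.

A facility $f$ *$c$-serves* $B$ if $d(x_B,f)\le c\,r_B$. The *deficit* of $B$ is
$$
\mathit{def}_c(B,F)=\big(t_B-|\{f\in F: f \text{ $c$-serves } B\}|\big)^+ .
$$

**Lemma 1.** *One can compute in polynomial time a family $\mathcal B$ of balls and a number $\Delta$ such that, for all $c\ge1$ and $|F|\ge t_{\max}$,*
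$$
\mathit{cost}_c(F)\le\Delta+\sum_{B\in\mathcal B}w_B\,\mathit{def}_c(B,F),
$$
*with equality when $c=1$.*

*Proof.* Fix a customer $x$, and let $\rho_1<\dots<\rho_l$ be the distinct distances from $x$ to the facilities. For each $j<l$, create a ball $B_j$ with center $x$, radius $\rho_j$, weight $w_j=g_x(\rho_{j+1})-g_x(\rho_j)$ and demand $\min\{t_x,|B_j|\}$. Balls of weight 0 are discarded at the end.

For $0\le s\le\rho_l$, monotonicity gives
$$
g_x(s)\le g_x(\rho_1)+\sum_{j:\ \rho_j<s}w_j ,
$$
with equality if $s$ is one of the $\rho_j$. Apply this to $s=d_i(x,F)/c$ and sum over $i\le t_x$. If $N_j$ facilities of $F$ $c$-serve $B_j$, then the coefficient of $w_j$ in the sum is
$$
(t_x-N_j)^+\le(t_x-t_{B_j})+\mathit{def}_c(B_j,F).
$$
For $c=1$ this is an equality, because either $t_{B_j}=t_x$ or $N_j\le|B_j|=t_{B_j}$. Now sum over $x$, and let $\Delta$ collect the terms that do not depend on $F$. □

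## 3 A Lower Bound

We first show that dilation 9 is necessary. A *threshold loss* with radius $r$ and weight $w$ equals 0 on $[0,r]$ and $w$ on $(r,\infty)$.

**Theorem 2.** *For every $1\le c<9$ and $R\ge1$ there is an instance with no $(c,R)$-competitive incremental sequence, deterministic or random. The instance has a tree metric, unit requirements, customer-specific threshold losses, and $\mathcal C\subseteq\mathcal F$.*

*Proof.* Increasing $c$ only helps the algorithm, so we may assume that $c>1$. Let $a=c-1$, and choose $\theta\in(1,5/4]$ with $a\theta<8$.

**The parameters.** Put $r_0=E_0=0$, and $r_j=\theta^j$ for $j\ge1$. For $j=1,2,\dots$, let $m(j)$ be the largest number in $\{0,\dots,j-1\}$ for which
$$
2r_j+E_{i-1}>a\,r_i\qquad\text{for all } i=1,\dots,m(j), \tag{1}
$$
and let $E_j=2r_j+E_{m(j)}$. The sequence $m(j)$ is nondecreasing and tends to infinity. By induction, the sequence $E_j$ is increasing.

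We claim that, for some $T\ge1$,
$$
E_T>(c+1)\,r_T. \tag{2}
$$
Otherwise $\eta=\liminf_j E_j/r_j$ satisfies $2\le\eta<10$. Pass to a subsequence on which $E_j/r_j\to\eta$ and $r_{m(j)}/r_j$ has a limit $\sigma$. The recurrence for $E_j$ gives
$$\eta\ge2+\sigma\eta.$$

If $m(j)=j-1$ infinitely often on this subsequence, then $\sigma=1/\theta\ge4/5$. This gives $\eta\ge10$, a contradiction. In the remaining case, for all large $j$ in the subsequence, the maximality of $m(j)$ implies
$$E_j=2r_j+E_{m(j)}\le a\,r_{m(j)+1}=a\theta\,r_{m(j)}.$$
Hence $\sigma>\eta/8$ and $\eta>2+\eta^2/8$. This says that $(\eta-4)^2<0$, again a contradiction. So (2) holds for some $T$, which we now fix.

**The instance.** Build a tree whose root has *type* $T$. A node of type $j\ge1$ has one child of each of the types $0,1,\dots,m(j)$, and its child of type $m(j)$ is called its *eldest* child. Nodes of type 0 are leaves. For a node $u$ of type $j$, write $r(u)=r_j$ and $E(u)=E_j$.

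On the edge from a node $u$ to its parent $v$, place a point $f_u$ at distance $r(u)$ from $u$ and $r(v)$ from $v$. If $u$ is a leaf, then $f_u=u$. Distances are measured along the tree. The nodes are the customers, and all nodes and all points $f_u$ are facilities.

Let $\ell(u)$ be the leaf reached from $u$ by always moving to the eldest child. By induction on the type,
$$
d(u,\ell(u))=E(u)-r(u),\qquad d(f_u,\ell(u))=E(u). \tag{3}
$$

For $i=0,\dots,T-1$, form a set $A_i$ by taking, for each node of type greater than $i$, its child of the largest type not exceeding $i$. Let $k_i=|A_i|$, so that $k_0\ge k_1\ge\dots\ge k_{T-1}=1$. The subtrees rooted at the nodes of $A_i$ are disjoint.

Let $D_i$ consist of $A_i$ and all nodes of type greater than $i$. Then $D_0$ contains all nodes. For $i\ge1$ we have $D_i\subseteq D_{i-1}$, since a node of $A_i$ either has type $i$ or belongs to $A_{i-1}$.

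Let $N$ be the number of nodes, and take $M>RNT$. Node $u$ receives the threshold loss with radius $r(u)$ and weight $M^i$, where $i$ is the largest index such that $u\in D_i$.

**What a competitive sequence must do.** The $k_i$ facilities $f_u$, for $u\in A_i$, serve all of $D_i$ at no loss. Therefore $\mathit{opt}_{k_i}\le NM^{i-1}$.

Suppose that a random sequence is $(c,R)$-competitive, and consider the condition
$$
\text{every } u\in D_i \text{ is within distance } c\,r(u) \text{ of } F_{k_i}. \tag{4}
$$
If (4) fails, then $\mathit{cost}_c(F_{k_i})\ge M^i$. By Markov's inequality, this happens with probability at most $RN/M<1/T$. So some outcome satisfies (4) for all $i$, and we fix such an outcome.

We prove by induction that
$$F_{k_i}=\{\ell(u):u\in A_i\}.\tag{5}$$
For $i=0$ this follows from (4), because $A_0$ is the set of leaves and their radii are 0.

Let $i\ge1$, and consider $u\in A_i$ with parent $v$. We have $F_{k_i}\subseteq F_{k_{i-1}}$. By (4) and the induction hypothesis, there is $u'\in A_{i-1}$ such that
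$$\ell(u')\in F_{k_i}\qquad\text{and}\qquad d(u,\ell(u'))\le c\,r(u).$$
It suffices to show that $\ell(u')=\ell(u)$, for then (5) follows by comparing cardinalities.

Let $v'$ be the parent of $u'$. Its type is at least $i$. The equality $\ell(u')=\ell(u)$ is clear if $u$ is a leaf or if $u'=u$. It also holds if $v'=u$, because then $u$ has type $i$ and $u'$ is its eldest child.

Suppose that none of these cases applies, and let $s$ be the type of $u$, so that $1\le s\le i$. Comparing types shows that neither of $u,u'$ is an ancestor of the other. The path from $u$ to $\ell(u')$ thus passes through $v$, $v'$ and $f_{u'}$, in this order. We claim that
$$
d(u,\ell(u'))\ge r_s+2r(v)+E_{s-1}. \tag{6}
$$

*Case 1:* $v'=v$. Since $u'\ne u$, the types of $u$ and $u'$ are $i$ and $i-1$. By (3), inequality (6) holds with equality.

*Case 2:* $v'\ne v$. Now $d(v,v')\ge r(v)+r(v')$, so
$$d(u,\ell(u'))\ge r_s+2r(v)+2r(v')+E(u').$$
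If $u'$ is the eldest child of $v'$, then $2r(v')+E(u')=E(v')\ge E_{s-1}$. If it is not, then $u'$ has type $i-1$, and $E(u')\ge E_{s-1}$. In both situations (6) follows.

Since $u$ is a child of $v$, inequality (1) shows that the right-hand side of (6) exceeds $r_s+ar_s=c\,r(u)$. This contradicts the choice of $u'$, and (5) is proved.

For $i=T-1$, equation (5) says that $F_1$ consists of the leaf $\ell(\text{root})$. By (2) and (3), its distance from the root exceeds $c\,r_T$. The root belongs to $D_{T-1}$, so this contradicts (4). □

The quadratic inequality behind (2) is, up to scaling, the one that gives the lower bound of 4 for online bidding (see [7]). The tree forces the algorithm to face this obstacle even though it knows the whole instance.

## 4 A Matching Upper Bound

We now construct a $(9,1)$-competitive sequence. We first reduce the problem to a condition on single steps, and then show how to satisfy this condition.

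### 4.1 Splitting the Weights into Layers

Let $\mathcal B$ be any finite family of balls. For a nonempty subfamily $\mathcal X$, a *cover* of $\mathcal X$ is a vector $\varphi\ge0$ indexed by facilities such that
$$\varphi(B):=\sum_{f\in B}\varphi_f\ge t_B\qquad\text{for all } B\in\mathcal X.$$
A *packing* of $\mathcal X$ is a vector $z\ge0$ indexed by balls, equal to zero outside $\mathcal X$, such that
$$\sum_{B\ni f}z_B\le1\qquad\text{for all } f\in\mathcal F.$$
By linear programming duality, the minimum mass $\varphi(\mathcal F)$ of a cover equals the maximum value $\sum_B t_Bz_B$ of a packing. This common value is finite and positive.

**Construction of the layers.** Start with the weights $w^1=w$. In round $h=1,2,\dots$, let $\mathcal X_h=\{B:w^h_B>0\}$, and stop if this family is empty. Otherwise compute an optimal packing $z^h$ of $\mathcal X_h$, and denote its value by $\nu_h$. Set
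$$
\lambda_h=\min\{w^h_B/z^h_B : z^h_B>0\},\qquad w^{h+1}=w^h-\lambda_hz^h .
$$
The weights stay nonnegative, and at least one ball disappears in each round. After $q\le|\mathcal B|$ rounds we have
$$
\mathcal B=\mathcal X_1\supset\mathcal X_2\supset\dots\supset\mathcal X_q,
\qquad
w=\sum_{h=1}^q\lambda_hz^h. \tag{7}
$$
We call the families $\mathcal X_h$ *layers*. Define
$$
L(k)=\sum_{h=1}^q\lambda_h(\nu_h-k)^+ .
$$
We will show that this one function separates the algorithm from the optimum for every $k$.

**Lemma 3.** *Every set $S$ of $k$ facilities satisfies $\sum_B w_B\,\mathit{def}_1(B,S)\ge L(k)$.*

*Proof.* For each $h$,
$$
\sum_B z^h_B\,\mathit{def}_1(B,S)\;\ge\;\sum_B z^h_B\big(t_B-|B\cap S|\big)\;=\;\nu_h-\sum_{f\in S}\sum_{B\ni f}z^h_B\;\ge\;\nu_h-k .
$$
The left-hand side is also nonnegative. Multiply by $\lambda_h$, sum over $h$, and use (7). □

Fix a dilation $c$ and an incremental sequence. Call a ball $B$ *active* in step $k$ if $\mathit{def}_c(B,F_{k-1})>0$. A *witness* for layer $\mathcal X_h$ in step $k$ is an active ball $W\in\mathcal X_h$ such that $y_k$ $c$-serves every active ball of $\mathcal X_h$ that intersects $W$. The sequence is *$c$-progressive* if, in every step, each layer that contains an active ball has a witness.

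**Lemma 4.** *A $c$-progressive sequence satisfies $\sum_B w_B\,\mathit{def}_c(B,F_k)\le L(k)$ for every $k$.*

*Proof.* By (7), it suffices to prove that, for each $h$,
$$
\sum_B z^h_B\,\mathit{def}_c(B,F_k)\le(\nu_h-k)^+. \tag{8}
$$
This is trivial if all balls of $\mathcal X_h$ have deficit 0 with respect to $F_k$. Otherwise, since deficits never increase, $\mathcal X_h$ contains an active ball in each of the steps $1,\dots,k$. It therefore has a witness in each of these steps.

We construct nonnegative vectors $\varphi^0,\dots,\varphi^k$ such that
$$
\varphi^j(\mathcal F)=\nu_h-j
\qquad\text{and}\qquad
\varphi^j(B)\ge\mathit{def}_c(B,F_j)\quad\text{for all } B\in\mathcal X_h. \tag{9}
$$
Let $\varphi^0$ be an optimal cover of $\mathcal X_h$. Given $\varphi^{j-1}$, let $W$ be a witness for $\mathcal X_h$ in step $j$. Since $W$ is active, $\varphi^{j-1}(W)\ge1$. Obtain $\varphi^j$ by removing a total of one unit of mass from the facilities of $W$.

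To check (9), consider $B\in\mathcal X_h$. If $B$ is not active in step $j$, its deficit is already 0. If $B$ does not intersect $W$, its mass is unchanged. In the remaining case its mass falls by at most 1, while its deficit falls by exactly 1, because the new facility $y_j$ $c$-serves it. Thus (9) is preserved.

Since $z^h$ is a packing of $\mathcal X_h$, we conclude that
$$
\sum_B z^h_B\,\mathit{def}_c(B,F_k)\le\sum_B z^h_B\,\varphi^k(B)=\sum_f\varphi^k_f\sum_{B\ni f}z^h_B\le\nu_h-k ,
$$
which proves (8). □

### 4.2 Incremental Medians with Dilation 9

**Intuition.** For a single layer, we could open a facility in a smallest active ball, and that ball would be a witness with $c=3$. In a larger layer, however, the same ball may intersect a much smaller one, which the new facility fails to serve. We then move to the smaller ball and repeat. If we move only when the radius drops by more than half, we stay close to all the balls visited earlier. Each layer can then find its witness somewhere along the walk.

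**Construction of the sequence.** Let $c=9$. The *rank* of a ball $B$ is the largest $h$ with $B\in\mathcal X_h$. Suppose that $F_{k-1}$ has been constructed. If no ball is active, let $y_k$ be any facility outside $F_{k-1}$. Otherwise proceed as follows, breaking ties arbitrarily.

1. Let $B_0$ be an active ball of maximum rank.
2. Given $B_i$, consider the active balls that intersect $B_i$ and have radius less than $r_{B_i}/2$. If there are any, let $B_{i+1}$ be one of maximum rank among them, and repeat this step.
3. Let $B_p$ be the last ball chosen, and let $y_k$ be any facility in $B_p\setminus F_{k-1}$.

The walk terminates because the radii strictly decrease. The choice in step 3 is possible because $B_p$ is active, which implies $|B_p\cap F_{k-1}|<t_{B_p}\le|B_p|$.

**Lemma 5.** *The sequence constructed above is 9-progressive.*

*Proof.* Consider a step $k$ and a layer $\mathcal X_h$ that contains an active ball. Then $B_0\in\mathcal X_h$. Let $i$ be the largest index with $B_i\in\mathcal X_h$. We show that $B_i$ is a witness.

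Consecutive balls of the walk share a facility, and two facilities in a ball of radius $r$ are at distance at most $2r$. Hence every $f\in B_i$ satisfies
$$
d(f,y_k)\le2\,(r_{B_i}+r_{B_{i+1}}+\dots+r_{B_p})\le4\,r_{B_i}. \tag{10}
$$

Let $B\in\mathcal X_h$ be an active ball that shares a facility $f$ with $B_i$. If $r_B<r_{B_i}/2$, then $B$ is a candidate in step 2. In that case $B_{i+1}$ exists and has rank at least $h$, contrary to the choice of $i$. Therefore $r_{B_i}\le2r_B$, and (10) gives
$$
d(x_B,y_k)\le d(x_B,f)+d(f,y_k)\le r_B+4r_{B_i}\le9\,r_B .
$$
So $y_k$ 9-serves $B$. □

**Theorem 6.** *For every finite metric instance, with arbitrary nondecreasing losses $g_x$ and arbitrary requirements $t_x$, one can compute deterministically in polynomial time an incremental sequence such that*
$$\mathit{cost}_9(F_k)\le\mathit{opt}_k\qquad\text{for all } k=t_{\max},\dots,n.$$

*Proof.* Apply the construction to the family $\mathcal B$ of Lemma 1. Lemmas 1, 4 and 5 give $\mathit{cost}_9(F_k)\le\Delta+L(k)$. Lemma 3 and the equality case of Lemma 1 give $\Delta+L(k)\le\mathit{opt}_k$.

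It remains to bound the running time. There are at most $n|\mathcal C|$ balls, so the number of rounds and the length of each walk are polynomial. Each $z^h$ can be taken to be a vertex of a polytope described by 0/1 coefficients, so it has polynomial bit length.

For each $h$, choose a ball $Q_h$ that disappears in round $h$. The numbers $\lambda_1,\dots,\lambda_q$ solve the system
$$\sum_{i\le h}\lambda_i\,z^i_{Q_h}=w_{Q_h},\qquad h=1,\dots,q,$$
which is triangular with a nonzero diagonal. By Cramer's rule, they have polynomial bit length, and so do all the intermediate weights. □

For the losses $g_x(s)=w_xs^p$ we have $\mathit{cost}_9=9^{-p}\,\mathit{cost}_1$. This gives ordinary competitive ratios, with no dilation.

**Corollary 7.** *Weighted incremental medians has a deterministic polynomial-time 9-competitive algorithm. For the sum of $p$-th powers of distances, where $p$ is a fixed positive integer, the ratio is $9^p$. The same ratios hold with arbitrary requirements $t_x$, for all $k\ge t_{\max}$.*

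## 5 Dilation 2 for a Common Radius

Call an instance *uniform* if $\mathcal C\subseteq\mathcal F$, all requirements equal 1, and all customers have threshold losses with the same radius $\rho$ and arbitrary positive weights. Here $\mathit{opt}_k$ is the least weight that $k$ balls of radius $\rho$, centered at facilities, can leave uncovered. As noted in the introduction, dilation 3 was known for a chain [4], and dilation 2 for a single $k$ [3]. The layers give dilation 2 for all $k$ at once.

**Construction of the sequence.** Take one ball for each customer $x$, with center $x$, radius $\rho$, demand 1, and the weight of $x$. Then
$$\mathit{cost}_c(F)=\sum_B w_B\,\mathit{def}_c(B,F).$$
Compute the layers as in Section 4.1, and let $c=2$. In each step, choose an active ball $W$ of maximum rank and open its center, which is not yet open because $W$ is active. If no ball is active, open any new facility.

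The ball $W$ belongs to every layer that contains an active ball. Every ball that intersects $W$ has its center within distance $2\rho$ of $x_W$. So $W$ is a witness for all these layers, and the sequence is 2-progressive. By Lemmas 3 and 4,
$$\mathit{cost}_2(F_k)\le L(k)\le\mathit{opt}_k .$$

**Optimality.** Take three paths, each with two edges of length 1, that share one endpoint $o$. All seven vertices are customers and facilities, and $\rho=1$. The three middle vertices have weight $M$, and the other vertices have weight 1. Opening $o$ shows that $\mathit{opt}_1\le3$. Opening the middle vertices shows that $\mathit{opt}_3=0$.

For $c<2$, a facility serves only itself and its neighbors. If $y_1=o$, then $F_3$ misses one of the three outer vertices, so $\mathit{cost}_c(F_3)>0$. If $y_1\ne o$, then $F_1$ misses two middle vertices, so $\mathit{cost}_c(F_1)\ge2M$. Since $M$ is arbitrary, we have proved the following.

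**Theorem 8.** *Every uniform instance has a $(2,1)$-competitive incremental sequence, computable deterministically in polynomial time. For every $1\le c<2$ and $R\ge1$, some uniform instance has no $(c,R)$-competitive sequence.*

## 6 Final Comments

We have shown that good incremental sequences do not depend on the shape of the loss. For arbitrary nondecreasing losses, dilation 9 permits competitive ratio 1, and no smaller dilation guarantees any finite ratio. The triangle inequality enters the proof of Theorem 6 only in Lemma 5. A better walk for a restricted class of spaces would therefore improve the dilation in that class for all losses at once.

The best ratio for ordinary medians remains open. Our algorithm treats the balls of one customer as unrelated, and it takes no credit for serving a ball from a distance well below $9r_B$. With the linear loss, both choices leave slack, and we do not know how much of it can be recovered.

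An intermediate problem is to find the optimal dilation when all losses are multiples of one common function. The instances of Section 3 are not of this form. Theorems 6 and 8 place the answer between 2 and 9.

## References

[1] Tanvi Bajpai, Deeparnab Chakrabarty, Chandra Chekuri, and Maryam Negahbani. Revisiting priority $k$-center: Fairness and outliers. In *Proc. 48th International Colloquium on Automata, Languages, and Programming (ICALP)*, 2021. arXiv:2103.03337.

[2] Reuven Bar-Yehuda, Keren Bendel, Ari Freund, and Dror Rawitz. Local ratio: A unified framework for approximation algorithms. *ACM Computing Surveys*, 36(4), 2004.

[3] Deeparnab Chakrabarty, Prachi Goyal, and Ravishankar Krishnaswamy. The non-uniform $k$-center problem. *ACM Transactions on Algorithms*, 16(4), 2020.

[4] Moses Charikar, Samir Khuller, David M. Mount, and Giri Narasimhan. Algorithms for facility location problems with outliers. In *Proc. 12th Symp. on Discrete Algorithms (SODA)*, 2001.

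[5] Chandra Chekuri and Junkai Song. Colorful priority $k$-supplier. Preprint, 2024.

[6] Marek Chrobak and Mathilde Hurand. Better bounds for incremental medians. *Theoretical Computer Science*, 412(7), 2011.

[7] Marek Chrobak, Claire Kenyon, John Noga, and Neal E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008.

[8] Vincent Cohen-Addad, Fabrizio Grandoni, Euiwoong Lee, Chris Schwiegelshohn, and Ola Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. arXiv:2503.10972, 2025.

[9] Gérard Cornuéjols, George L. Nemhauser, and Laurence A. Wolsey. A canonical representation of simple plant location problems and its applications. *SIAM Journal on Algebraic and Discrete Methods*, 1(3), 1980.

[10] MohammadTaghi Hajiaghayi, Wei Hu, Jian Li, Shi Li, and Barna Saha. A constant factor approximation algorithm for fault-tolerant $k$-median. *ACM Transactions on Algorithms*, 12(3), 2016.

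[11] David G. Harris, Shi Li, Thomas Pensyl, Aravind Srinivasan, and Khoa Trinh. Approximation algorithms for stochastic clustering. *Journal of Machine Learning Research*, 20, 2019.

[12] Kamal Jain, Mohammad Mahdian, and Amin Saberi. A new greedy approach for facility location problems. In *Proc. 34th Symp. Theory of Computing (STOC)*, 2002.

[13] Guolong Lin, Chandrashekhar Nagarajan, Rajmohan Rajaraman, and David P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39(8), 2010.

[14] Ramgopal R. Mettu and C. Greg Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3):816–832, 2003.

[15] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
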